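# Parallel Composition in Differential Privacy over Data-Dependent Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel composition lets a curator run one differentially private (DP) mechanism on each part of a database and pay only the largest budget. It requires that a change to one record affect one part. Partitions computed from the data, such as quantile bins, kd-trees and minimum-cost balanced assignments, violate this requirement: a single record can alter every part.

We prove a parallel composition theorem for every *consistent* partitioning rule, meaning one in which deleting a record together with its seat leaves all other records in place. If the part sizes receive Laplace noise, the total privacy loss is at most $\max_i\varepsilon_i+\ln\ln(1/\delta)+O(1)$, for any number of parts, any database size and any universe of records. We show that this additive overhead is necessary, even for arbitrarily small $\varepsilon_i$. Applying the rule separately to $O(\eta^{-1}\log(1/\delta))$ random batches lowers the overhead to any $\eta>0$. We also treat adaptively chosen rules, zero-concentrated DP, and assignments in which a record joins several parts.

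## I. Introduction

Parallel composition [2] is what makes it affordable to analyze many subpopulations under differential privacy. If $k$ mechanisms are $\varepsilon$-DP and read disjoint parts of a database, then publishing all their outputs should cost $\varepsilon$ and not $k\varepsilon$.

Guerra-Balboa, Miranda-Pascual, Parra-Arnau and Strufe [1] examined when this bound holds. They showed that disjointness alone does not give it, and they recovered it for *compatible* partitions, in which neighboring databases differ in only one part. They also pointed out how restrictive compatibility is.

It excludes, in particular, the usual ways of forming groups of a prescribed size. An analyst may sort people into income percentiles, split locations at successive medians, or assign patients to hospitals of given capacities at minimum travel cost. In each case a new record pushes another out of its part, that record pushes out a third, and so on. Every record is still read once, but the loss can be linear in $k$.

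We show that the parallel bound survives for all these partitions, up to a small additive term, once the part sizes are slightly randomized. The only hypothesis is *consistency*: if a record is deleted and its part shrinks by one, nobody else moves. The rule runs on the exact data, and no boundary, median or price has to be estimated privately.

| Partition | Total loss for $\varepsilon$-DP mechanisms | Reference |
|---|---|---|
| Compatible | $\varepsilon$ | [1], [2] |
| Peeling, noisy sizes | $O(\varepsilon\log(1/\delta))$ | [3] |
| Any consistent rule, noisy sizes | $\varepsilon+\ln\ln(1/\delta)+O(1)$, with a lower bound | Theorems 1, 2 |
| Any consistent rule, noisy sizes, random batches | $\varepsilon+\eta$ for any $\eta>0$ | Corollary 1 |

*Table I. Bounds for composition over disjoint parts.*

We make the following contributions.

- We prove independent and adaptive composition theorems for every consistent rule. The overhead does not depend on the rule, the number of parts, the database or the mechanisms.
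- We determine the worst-case overhead of exact partitions with random sizes up to an additive constant. The lower bound covers every data-independent size distribution that stays near its targets.
- We show that random batching brings the total loss arbitrarily close to $\max_i\varepsilon_i$.
- We extend the results to zero-concentrated DP and to data-dependent overlapping parts.

Section II fixes notation and Section III introduces consistent rules. Section IV contains the independent theorem and the lower bound, Section V the adaptive theorem, and Section VI the extensions. Section VII concludes. The proofs are collected in the Appendix.

**Related Work.** The closest result is the Reorder-Slice-Compute theorem of Cohen, Lyu, Nelson, Sarlós and Stemmer [3]. It analyzes noisy part sizes, an idea considered earlier in [4]–[6], for the rule that repeatedly peels off the first remaining records in some order. For $k$ slices and $(\varepsilon,\delta_0)$-DP mechanisms it gives $(O(\varepsilon\log(1/\delta)),\delta+2k\delta_0)$-DP. The proof synchronizes two executions one slice at a time. A general assignment has no such sequential structure, and Theorem 2 shows that their bound is false for minimum-cost assignments. Adaptive and concurrent forms of parallel composition [7], [8] assume that a change reaches few mechanisms.

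Another approach privately releases a description of the partition. Private kd-trees [9] divide a budget among the levels of the tree. Private auctions [10] release approximate prices and assume bounded valuations. We release no such description and need no bound on depth or costs.

Several of our tools have precedents. Beimel, Nissim and Stemmer [11] bound a privacy loss by observing that a binary labeling has one or two extensions to a new point. With $k$ labels, that count suggests an overhead of $\ln k$; our main step removes the dependence on $k$. Recovering the noise from the solution is the method of objective perturbation [12], and averaging likelihood ratios over batches is as in amplification by random allocation [13]. Consistency is a classical axiom of fair allocation [14]. Lemma 1(a) is a form of the squarefreeness of unimodular toric initial ideals [15], and Theorem 5 uses the sampling technique of Clarkson and Shor [16].

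## II. Preliminaries

A database is a finite multiset of records from an arbitrary set $\mathcal X$. We write $\mathbb N=\{0,1,\dots\}$ and take the output ranges of mechanisms to be countable.

| Symbol | Meaning |
|---|---|
| $D+x$ | $D$ with one more copy of $x$ |
| $[k]$ | The parts; part $k$ is the remainder |
| $z\in\mathbb N^{k-1}$ | The sizes of the other parts |
| $\bot$ | A vacant seat |
| $1/\lambda$ | Scale of the noise in the sizes |
| $T$ | Number of batches |

*Table II. Notation.*

Two distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for all events $S$. They are *$\rho$-close* if both Rényi divergences of order $\alpha$ between them are at most $\rho\alpha$, for every $\alpha>1$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP, or $\rho$-zCDP [17], if $\mathcal M(D)$ and $\mathcal M(D+x)$ are always close in the corresponding sense. This is the *unbounded* granularity. The *bounded* granularity compares $D+x$ with $D+x'$.

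We use two standard facts, valid for both kinds of closeness.

- **(F1)** Suppose two experiments have close first outputs, and close second outputs conditionally on each value of the first. Then their joint laws are close, and the parameters add. This is the adaptive composition theorem [1], [17] for a class of two databases.
- **(F2)** If every $Q_j$ is close to $Q$ with given parameters, so is every mixture of the $Q_j$. For Rényi divergences this is joint quasi-convexity [18].

## III. Generalizing the Partitioning Function

We give $z_i$ seats to each part $i<k$. The remainder, part $k$, receives all records that are not seated elsewhere. Seats may stay vacant, so every size vector makes sense for every database.

**Definition 1 (Tables and rules).** A *table* is a finitely supported map $A\colon(\mathcal X\cup\{\bot\})\times[k]\to\mathbb N$ with $A(\bot,k)=0$. Its $i$th *part* $A_i$ is the database with $A(x,i)$ copies of each $x\in\mathcal X$. Its *margins* are the database $A_1+\dots+A_k$ and the sizes $z_i=|A_i|+A(\bot,i)$ for $i<k$.

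A *rule* $p$ chooses one table $p(D,z)$ with margins $(D,z)$ for every $D$ and $z$. These tables are called *selected*.

**Definition 2 (Consistency).** A rule is *consistent* if, whenever $A$ is selected, every table $B\le A$ (entrywise) is selected.

**Example 1 (Trees, peeling and quantile bins).** Take a binary tree whose leaves are $1,\dots,k$ from left to right. Give each internal node a total order on $\mathcal X\cup\{\bot\}$ in which $\bot$ comes last. The root receives $D$ and an unlimited supply of $\bot$. Each node sends its first elements to the left, as many as there are seats in its left subtree, and sends the rest to the right.

Deleting an element and its seat changes no other decision at any node, so the rule is consistent. Ordering by coordinates gives kd-trees. If every left child is a leaf, we obtain the peeling rule of [3]. If all the orders coincide, we obtain quantile bins.

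**Example 2 (Minimum-cost assignment).** Fix any cost function $c\colon\mathcal X\times[k]\to\mathbb R$. Among the tables with the given margins, minimize the number of vacancies and then the total cost. Break ties lexicographically, using a fixed order of the entries.

This rule is consistent. If $B\le A$ and $B'$ were a better table with the margins of $B$, then $A-B+B'$ would be better than $A$. The example includes balanced assignment to given centers and optimal transport of the data to $k$ reference points.

With fixed sizes, consistency does not help, as the domino example of [3] shows.

**Example 3 (Fixed sizes fail).** Sort $D=\{1,\dots,km\}$ into bins of size $m$. Let $\mathcal M_i$ report, by $\varepsilon$-DP randomized response, whether its input contains the record $im$. Adding the record $0$ changes the true answer in every bin $i<k$. The privacy loss is $(k-1)\varepsilon$.

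Our analysis rests on a description of how selected tables can be extended. Let $[x,j]$ be the table whose only nonzero entry is a $1$ at $(x,j)$.

**Lemma 1 (Extensions).** *Let $p$ be consistent, let $A$ be selected, and let $x\in\mathcal X$ not occur in $A$. Put*
$$J(A,x)=\{j\in[k]: A+[x,j]\text{ is selected}\}.$$

*(a) For $a\in\mathbb N^k$, the table $A+\sum_j a_j[x,j]$ is selected if and only if $a$ is supported on $J(A,x)$.*

*(b) The set $J(A,x)$ is nonempty.*

## IV. The Independent Composition Theorem

### A. Composing over Noisy Sizes

Fix $0<\lambda\le1/4$. A distribution $\pi$ on $\mathbb N^{k-1}$ is *$\lambda$-smooth* if it is positive and
$$e^{-\lambda}\le \pi(z+e_i)/\pi(z)\le e^{\lambda}\qquad\text{for all }z\text{ and all }i<k.$$
The main example is the Laplace distribution $\pi(z)\propto\exp(-\lambda\|z-\mathbf m\|_1)$ around public targets $\mathbf m\in\mathbb N^{k-1}$. Under it, each of the events $z_i\ge m_i+a$ and $z_i\le m_i-a$ has probability at most $e^{-\lambda a}$.

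**Definition 3 (Composed mechanism).** Given a rule $p$, a distribution $\pi$, an integer $T\ge1$ and mutually independent mechanisms $\mathcal M_1,\dots,\mathcal M_k$, the mechanism $\mathcal M$ acts on $D$ as follows.

1. Place each record independently and uniformly in one of the batches $D^1,\dots,D^T$.
2. Draw $z^1,\dots,z^T$ independently from $\pi$, and set $A=\sum_t p(D^t,z^t)$.
3. Output $(\mathcal M_1(A_1),\dots,\mathcal M_k(A_k))$.

The sizes drawn in step 2 are kept secret. For $T=1$, the partition is exactly the one that the rule selects on the whole database for those sizes.

For $\delta\in(0,1)$, define the *overhead*
$$\eta(\delta)=\lambda+\min_{2\le w\le 1/(2\lambda)}\ \ln\!\Big(1+2w\lambda+\frac{\ln(1/\delta)}{T\ln w}\Big).\tag{1}$$

**Theorem 1 (Independent composition over a consistent rule).** *Let $p$ be consistent, let $\pi$ be $\lambda$-smooth, and let each $\mathcal M_i$ be $(\varepsilon_i,\delta_i)$-DP. Put $\varepsilon=\max_i\varepsilon_i$ and $\delta_0=\max_i\delta_i$. Then, for every $\delta\in(0,1)$,*
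$$\mathcal M\ \text{ is }\ \big(\varepsilon+\eta(\delta),\ \delta_0+\delta\big)\text{-DP}.$$
*It is also $(\varepsilon+\lambda+\ln k,\ \delta_0)$-DP. If $\delta_0=0$, it is bounded $(2\varepsilon+\lambda+\eta(\delta),\ \delta)$-DP.*

For $T=1$, the choice $w=1/(2\lambda)$ gives
$$\eta(\delta)\le\lambda+\ln\!\Big(2+\frac{\ln(1/\delta)}{\ln(1/(2\lambda))}\Big).\tag{2}$$
For example, size noise of scale $100$ and $\delta=10^{-6}$ give an overhead below $1.73$, for a kd-tree of any depth or an assignment to any number of hospitals.

The proof looks at where the records other than $x$ are placed. By consistency, adding $x$ creates no new arrangement of them. It multiplies the probability of an arrangement $A$ by roughly $N=|J(A,x)|$, which can be as large as $k$.

To control $N$, we add $n$ copies of $x$. By Lemma 1, this multiplies the probability of $A$ by at least $e^{-\lambda n}\binom{N+n-1}{n}$. The new probabilities must sum to one for every $n$, and this forces $N$ to have an exponential tail that does not depend on $k$. In particular, the partition itself is jointly DP in the sense used in [10].

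### B. Approaching the Best Bound

Taking $w=2$ in (1) gives $\eta(\delta)\le5\lambda+T^{-1}\log_2(1/\delta)$, and hence the following.

**Corollary 1.** *Let $0<\eta\le1$, $\lambda=\eta/10$ and $T=\lceil2\eta^{-1}\log_2(1/\delta)\rceil$. Under the hypotheses of Theorem 1, $\mathcal M$ is $(\max_i\varepsilon_i+\eta,\ \max_i\delta_i+\delta)$-DP.*

Each mechanism still runs once, with its full budget, and no record is discarded. The price is that a record is compared only with the others in its batch. For assignments, this price is small when the parts are large.

**Proposition 1 (Quality of the batched assignment).** *In Example 2, let $c=-v$ with $v\ge0$ and $v(\cdot,k)=0$. Let $V(D,z)$ be the largest total value of a table with margins $(D,z)$. If $\pi$ is the Laplace distribution with all targets equal to $m\ge1$, the table $A$ of Definition 3 has expected value at least*
$$\Big(1-\frac{1+\sqrt m+1/\lambda}{m}\Big)\,V\big(D,(Tm,\dots,Tm)\big).$$

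### C. The Overhead of Exact Partitions Is Necessary

One might hope that the noise inside the mechanisms makes the overhead vanish as $\varepsilon\to0$, or that correlated sizes would remove it. Neither is the case.

**Theorem 2 (Lower bound).** *Let $0<\varepsilon\le1$, let $r\ge1$ be an integer, and let $m\ge8$ be even. Put*
$$\ell=4\lceil32\varepsilon^{-2}\ln(8r)\rceil,\qquad k=r\ell+1.$$
*There are a minimum-cost rule, targets $\mathbf m\in\{m/2,m\}^{k-1}$ and $\varepsilon$-DP mechanisms with the following property. Let $\pi$ be any distribution under which $\|z-\mathbf m\|_\infty\le m/(4\ell)$ with probability at least $3/4$. If the composed mechanism with $T=1$ is $(\varepsilon',\delta)$-DP, then*
$$e^{\varepsilon'}\ge\frac{r+1}{2}-\delta\,(2m)^r.$$

To compare the two theorems, take $\delta=\frac12(2m)^{-r}$ and $m\ge(4\ell\ln(8k))^2$. Theorem 2 gives $\varepsilon'\ge\ln(r/2)$. The Laplace distribution with $\lambda=m^{-1/2}$ meets its hypothesis, and since $m\ge256$, (2) shows that it achieves $\varepsilon'=\varepsilon+\lambda+\ln(3r+3)$. The best loss on these instances is therefore
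$$\ln\frac{\ln(1/\delta)}{\ln m}\pm O(1),$$
with an absolute constant. For fixed $\varepsilon$ and the smallest such $m$, this is $(1-o(1))\ln\ln(1/\delta)$ as $r\to\infty$.

Two other cases are informative. For $\delta=0$ and fixed $\varepsilon$, the loss is at least $(1-o(1))\ln k$, which matches the pure bound of Theorem 1. For $r=3$ and size noise of scale $1/\varepsilon$, the loss is at least $\ln(3/2)$ at some $\delta=\varepsilon^{O(1)}$. Thus the bound $O(\varepsilon\log(1/\delta))$ of [3] does not extend to assignments.

## V. The Adaptive Composition Theorem

We now let both the mechanisms and the rule depend on earlier outputs. Write $s=(s_1,\dots,s_k)$ for a transcript and $s_{<i}$ for its first $i-1$ entries.

**Definition 4 (Adaptive rule).** An *adaptive consistent rule* is a family $(p^s)$ of consistent rules, indexed by transcripts, such that the $i$th part of $p^s(D,z)$ depends on $s$ only through $s_{<i}$.

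The *adaptive composed mechanism* draws batches and sizes as in Definition 3. For $i=1,\dots,k$, it then draws $s_i$ from $\mathcal M_i(s_{<i},A_i)$, where $A_i$ is the $i$th part of $\sum_t p^s(D^t,z^t)$. It outputs $s$.

In Example 1, for instance, the order at a node may depend on the outputs of all leaves to the left of its subtree.

**Theorem 3 (Adaptive composition over a consistent rule).** *Let $(p^s)$ be an adaptive consistent rule, let $\pi$ be $\lambda$-smooth, and let every $\mathcal M_i(s_{<i},\cdot)$ be $(\varepsilon,\delta_0)$-DP. For every $\delta\in(0,1)$, the adaptive composed mechanism is*
$$\big(\varepsilon+\eta(\delta),\ e^\lambda\delta_0+e^\varepsilon\delta\big)\text{-DP}.$$

For peeling with public target sizes, this replaces the factor $\log(1/\delta)$ of [3] by an additive term, and removes the factor $k$ in front of $\delta_0$. When $T=1$ and $\varepsilon\log(1/\delta)$ is small, the bound of [3] is the better one for that rule.

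## VI. Extending to Other Notions and Settings

### A. Zero-Concentrated DP and Other Granularities

**Theorem 4.** *In Definition 3, let $p$ be consistent, let $\pi$ be $\lambda$-smooth, and let each $\mathcal M_i$ be $\rho_i$-zCDP. Then $\mathcal M$ is $\rho$-zCDP with*
$$\rho=\max_i\rho_i+C\,(\lambda^2+1/T),$$
*where $C$ is an absolute constant.*

By group privacy [1], [17], $\mathcal M$ is then $n^2\rho$-zCDP for every granularity whose neighbors differ by at most $n$ insertions and deletions.

### B. Overlapping Parts

The framework of [1] also covers settings between parallel and sequential composition, such as ambulances that each serve three hospitals. We allow these memberships to be optimized on the data.

Fix an integer $b\ge1$ and costs $c\colon\mathcal X\times[k-1]\to\mathbb R$, where negative costs represent benefits. Given $D$ and $z$, assign each record to at most $b$ distinct parts, with at most $z_i$ records in part $i$, so as to minimize the total cost. Repeated records are numbered and treated as distinct. Ties are broken lexicographically.

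**Theorem 5.** *Draw $z$ from a $\lambda$-smooth distribution, compute this assignment, and run independent $\varepsilon$-DP mechanisms on the $k-1$ parts. For every $v\ge2b$, the result is*
$$\big(b\varepsilon+b\ln(10v),\ \ 8(10v)^b2^{-v}\big)\text{-DP}.$$

The second parameter is at most $\delta$ for some $v=O(\ln(1/\delta)+b\ln(2b))$. The overhead is again independent of $k$ and doubly logarithmic in $1/\delta$.

## VII. Conclusions

Parallel composition extends to partitions in which one record can affect every part. It suffices that the rule be consistent and that its sizes be secret and noisy. Exact partitions then cost an additive term of order $\ln\ln(1/\delta)$, which is necessary in general. Random batching makes this term arbitrarily small.

**Future work.** Our lower bound concerns one batch and sizes drawn independently of the data. We have not shown that the number of batches in Corollary 1, or the dependence on $b$ in Theorem 5, is optimal. Partitions that need not be consistent, such as clusterings with data-dependent centers, are not covered.

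## Appendix: Proofs and Additional Results

For $a\in\mathbb N^k$, write $|a|=\sum_j a_j$, and let $\bar a$ be the vector of its first $k-1$ coordinates.

### Proofs of Section III

**Proof of Lemma 1.** (a) Necessity follows from consistency. For sufficiency, let $a$ be supported on $J(A,x)$, and suppose that $B=A+\sum_j a_j[x,j]$ is not selected. Let $B'$ be the selected table with the same margins, and put $\Delta=B-B'\ne0$.

All rows of $\Delta$ indexed by $\mathcal X$ sum to zero, as do all columns $i<k$. Hence row $\bot$ and column $k$ have the same sum $\sigma$. Reset $\Delta(\bot,k)=-\sigma$, so that every row and column sums to zero.

Draw an arc from row $y$ to column $i$ when $\Delta(y,i)>0$, and from column $i$ to row $y$ when $\Delta(y,i)<0$. Every vertex with an incoming arc has an outgoing one. So there is a simple directed cycle, necessarily of length at least four.

Let $C^+$ and $C^-$ be the indicator tables of the positive and negative entries on this cycle, omitting $(\bot,k)$. They are distinct and have the same margins. Moreover, $C^+\le B$ and $C^-\le B'$. By consistency $C^-$ is selected, so $C^+$ is not.

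However, the cycle visits row $x$ at most once. Thus $C^+\le A$, or $C^+\le A+[x,j]$ for some $j\in J(A,x)$. In both cases $C^+$ is selected, a contradiction.

(b) Fix a database $D$ not containing $x$, and put $J(z)=J(p(D,z),x)$. For each $n\in\mathbb N$, we claim that
$$(z,a)\mapsto z+\bar a\ \text{ is a bijection from }\ \{(z,a):\operatorname{supp}a\subseteq J(z),\ |a|=n\}\ \text{ to }\ \mathbb N^{k-1}.\tag{3}$$
Indeed, by (a), each such pair gives a selected table $p(D,z)+\sum_j a_j[x,j]$ with margins $(D+nx,z+\bar a)$. Distinct pairs give distinct tables. By consistency, every selected table for $D+nx$ arises in this way. Since there is exactly one for each size vector, (3) follows.

Let $\nu(z)=\prod_{i<k}2^{-z_i-1}$, a probability distribution. Then $\nu(z+\bar a)=\nu(z)\prod_j q_j^{a_j}$, where $q_j=1/2$ for $j<k$ and $q_k=1$. Sum $\nu$ over (3), multiply by $\theta^n$, and sum over $n$. For $0\le\theta<1$, this gives
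$$\sum_{J\subseteq[k]}\nu\{z:J(z)=J\}\prod_{j\in J}\frac1{1-q_j\theta}=\frac1{1-\theta}.$$
Both sides are rational functions of $\theta$, so they agree identically. Letting $\theta\to-\infty$ gives $\nu\{z:J(z)=\varnothing\}=0$. As $\nu$ is positive everywhere, no $J(z)$ is empty. ∎

### Proofs of Sections IV and V

We first work with an adaptive rule, which includes a fixed rule as a special case.

**Reduction to a new record.** When comparing $D$ with $D+x$, we may assume that $x\notin D$. Otherwise, add a marked copy $x^*$ of $x$ to the universe. Extend each rule by treating $x^*$ as $x$ and then giving the marked copies the seats of highest part index among those held by copies of $x$.

A table is now selected exactly when its merged table is selected and no marked copy lies in an earlier part than an unmarked one. Both properties pass to smaller tables, so the extension is consistent. The number of marked copies in part $i$ is determined by the database and the merged parts $1,\dots,i$, so Definition 4 is preserved. The mechanisms read $x^*$ as $x$. The runs on $D$ and $D+x^*$ then reproduce the original runs on $D$ and $D+x$.

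**Hidden copies.** Condition throughout on the batches $D^1,\dots,D^T$ of the records of $D$. Their law is the same in all the experiments, so it suffices to prove each bound conditionally.

Let $P_0$ be the law of $(\mathbf z,s)$ in the run on $D$, where $\mathbf z=(z^1,\dots,z^T)$. Then
$$P_0(\mathbf z,s)=\prod_t\pi(z^t)\cdot\Gamma\Big(s,\sum_t p^s(D^t,z^t)\Big),\qquad \Gamma(s,A)=\prod_i\Pr\{\mathcal M_i(s_{<i},A_i)=s_i\}.$$
We write $\mathbb E_0$ for expectation under $P_0$.

For $\mathbf n\in\mathbb N^T$, consider the following experiment. Add $n_t$ copies of $x$ to batch $t$, and run the composed mechanism, but remove these copies from each part before passing it to $\mathcal M_i$. At the end, subtract the seats they occupy from the drawn sizes. Let $P_{\mathbf n}$ be the law of the reduced sizes and the transcript. Let $P_*$ be the corresponding law when a single copy is added to a uniformly random batch.

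**Lemma 2 (Likelihood ratio).** *Put $J_t=J(p^s(D^t,z^t),x)$, computed for the rule $p^s$, and put $Y=\sum_t(|J_t|-1)$. Then $P_*=LP_0$ for a function $L$ with*
$$e^{-\lambda}\le L\le e^\lambda(1+Y/T)\le e^\lambda k.\tag{4}$$
*For $2\le w\le1/(2\lambda)$ and $\delta\in(0,1)$,*
$$\mathbb E_0\,w^Y\le w^{2w\lambda T},\tag{5}$$
$$\mathbb E_0\big(L-e^{\eta(\delta)}\big)_+\le\delta.\tag{6}$$

*Proof.* Fix $s$, and apply (3) to the rule $p^s$ in each batch. The drawn size vectors that reduce to $z^t$ are exactly the vectors $z^t+\bar a$ with $\operatorname{supp}a\subseteq J_t$ and $|a|=n_t$. For each of them, removing the copies leaves the table $p^s(D^t,z^t)$. The factor $\Gamma$ is therefore the same as under $P_0$, and
$$P_{\mathbf n}=P_0\prod_t L_t^{(n_t)},\qquad L_t^{(n)}=\sum_{\operatorname{supp}a\subseteq J_t,\ |a|=n}\frac{\pi(z^t+\bar a)}{\pi(z^t)}.$$
In particular, $L=T^{-1}\sum_t L_t^{(1)}$. Each $L_t^{(1)}$ is a sum of $|J_t|\ge1$ terms in $[e^{-\lambda},e^\lambda]$, which gives (4).

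Since $P_{\mathbf n}$ is a probability distribution, $\mathbb E_0\prod_t L_t^{(n_t)}=1$. By smoothness,
$$L_t^{(n)}\ge e^{-\lambda n}\binom{|J_t|+n-1}{n}.$$
Consequently,
$$\mathbb E_0\prod_t\binom{|J_t|+n_t-1}{n_t}\le e^{\lambda\sum_t n_t}.$$
Put $\theta=1-1/w$, so that $\theta e^\lambda\le e^{\lambda-1/w}<1$. Multiply by $\theta^{\sum_t n_t}$ and sum over $\mathbf n$. The negative binomial series gives $\mathbb E_0\,w^{Y+T}\le(1-\theta e^\lambda)^{-T}$. Hence
$$\mathbb E_0\,w^Y\le\big(1-(w-1)(e^\lambda-1)\big)^{-T}\le(1-w\lambda)^{-T}\le4^{w\lambda T}\le w^{2w\lambda T}.$$
Here we used $(w-1)(e^\lambda-1)\le(w-1)\lambda/(1-\lambda)\le w\lambda\le1/2$, and $1-y\ge4^{-y}$ on $[0,1/2]$. This proves (5).

Finally, let $w$ attain the minimum in (1), and put $u=2w\lambda T+\log_w(1/\delta)$. Then $e^{\eta(\delta)}=e^\lambda(1+u/T)$. Since $y_+\le w^y/(e\ln w)$ for all real $y$,
$$\mathbb E_0\big(L-e^{\eta(\delta)}\big)_+\le\frac{e^\lambda}{T}\,\mathbb E_0(Y-u)_+\le\frac{e^{1/4}}{e\ln2}\,\mathbb E_0\,w^{Y-u}\le\delta.\qquad∎$$

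**Proof of Theorem 1.** For a fixed rule, $L$ depends only on $\mathbf z$. We view each run as having two stages.

The first stage outputs the sizes, reduced by the seat of $x$ in the run on $D+x$. Its two laws are the $\mathbf z$-marginals of $P_0$ and $P_*$. By (4) and (6), they are $(\eta(\delta),\delta)$-close and also $(\lambda+\ln k,0)$-close.

The second stage outputs $s$. Given $\mathbf z$, consistency shows that the records of $D$ lie in the same parts in both runs. In the run on $D+x$, one random part $j$ also contains $x$. For each value of $j$, only the input of $\mathcal M_j$ differs, and it differs by one record. By (F2), the conditional laws of $s$ are $(\varepsilon,\delta_0)$-close. The first two claims follow from (F1).

If $\delta_0=0$, the lower bound in (4) also gives
$$\Pr\{\mathcal M(D)\in S\}\le e^{\varepsilon+\lambda}\Pr\{\mathcal M(D+x')\in S\}.$$
Combining this with the first claim, applied to $D+x$ and $D$, proves the bounded statement. ∎

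**Proof of Proposition 1.** Moving a record from the remainder to a vacant seat never lowers the value. So the rule attains $V(D^t,z^t)$ in each batch.

Fix an optimal table for $D$ with all sizes equal to $Tm$. In batch $t$ and part $i<k$, keep the records that this table places there. If there are more than $z_i^t$, keep a uniformly random subset of that size and send the rest to the remainder. This is feasible for the batch.

A given seated record is dropped with probability $\mathbb E(1-z_i^t/H)_+$, where $H-1$ is binomial with mean and variance at most $m$. Treating $H\ge m$ and $H<m$ separately shows that
$$(1-z_i^t/H)_+\le\frac{(H-m)_++(m-z_i^t)_+}{m}.$$
Now $\mathbb E(H-m)_+\le1+\sqrt m$, and $\mathbb E(m-z_i^t)_+\le\sum_{a\ge1}e^{-\lambda a}\le1/\lambda$. Summing the values of the kept records proves the claim. ∎

**Proof of Theorem 2.** *The instance.* Arrange the $k-1$ parts in $r$ chains, and name them $(g,h)$ with $g\in[r]$ and $h\in[\ell]$. For every $g$, let $(g,0)$ denote the remainder. The target size of $(g,h)$ is $m$ for $h<\ell$ and $m/2$ for $h=\ell$.

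The database $D$ has one record $(g,h,u)$ for each $g\in[r]$, $h\in[\ell]$ and $u\in[m]$. This record costs $u$ in part $(g,h)$ and $0$ in part $(g,h-1)$.

For each $\tau\in[\ell m]^r$, the universe also has a record $x_\tau$. It costs $0$ in the remainder and $\tau_g+1/2$ in part $(g,\ell)$. Every other placement costs more than the sum of all the costs just listed. Call a table *proper* if it has no vacancy and uses only listed placements. The rule selects a proper table whenever one exists.

The mechanism on part $(g,h)$ counts the records of the form $(g,h,\cdot)$ and adds integer noise with mass proportional to $e^{-\varepsilon|n|}$ at $n$. The mechanism on the remainder is constant. All are $\varepsilon$-DP. Let $\widehat F_g$ be the sum of the outputs on chain $g$, and $\xi_g$ the sum of their noises.

*The selected tables.* Suppose $\|z-\mathbf m\|_\infty\le m/(4\ell)$. In a proper table for $D$, the number of records $(g,h,\cdot)$ in part $(g,h)$ is forced to be
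$$f_{g,h}=z_{g,\ell}+\sum_{h\le i<\ell}(z_{g,i}-m)\in[m/4,\,3m/4].$$
These counts are feasible, and the cheapest table uses $u=1,\dots,f_{g,h}$. Put $F_g=\sum_h f_{g,h}$.

Now add $x_\tau$. If it stays in the remainder, the counts are unchanged. If it enters part $(g,\ell)$, every $f_{g,h}$ on that chain drops by one, and the optimal cost changes by $\tau_g+1/2-F_g$. Therefore:

- If $\tau_g\ge F_g$ for all $g$, the new record stays in the remainder.
- If $\tau_g<F_g$ for exactly one $g$, it enters that chain and lowers the chain's total count by $\ell$.

*The noise.* For $|\theta|\le\varepsilon/2$, a single noise variable has moment generating function
$$\Big(1-\frac{\sinh^2(\theta/2)}{\sinh^2(\varepsilon/2)}\Big)^{-1}\le\Big(1-\frac{\theta^2}{\varepsilon^2}\Big)^{-1}\le e^{2\theta^2/\varepsilon^2}.$$
Taking $\theta=\varepsilon^2/16$ gives $\Pr\{|\xi_g|>\ell/4\}\le2e^{-\ell\varepsilon^2/128}\le1/(4r)$.

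Use the same sizes and noises in the runs for all $\tau$. With probability at least $1/2$, the sizes satisfy the bound above and $|\xi_g|\le\ell/4$ for every $g$. Call this event *good*.

*The tests.* Let $W=\{\ell/4,\dots,3\ell/4-1\}$. Let $S_\tau$ be the set of outputs for which $\tau_g-\widehat F_g\in W$ for all $g$. Any output belongs to at most $(\ell/2)^r$ of these sets, so
$$\sum_\tau\Pr\{\mathcal M(D)\in S_\tau\}\le(\ell/2)^r.\tag{7}$$

On the good event, consider the boxes
$$Q_0=\prod_g(F_g+\xi_g+W),\qquad Q_g=Q_0-\ell e_g\quad(g\in[r]).$$
They lie in $[\ell m]^r$ because $m\ge8$. In $Q_0$, every coordinate of $\tau-F$ lies in $[0,\ell-1]$. In $Q_g$, coordinate $g$ lies in $[-\ell,-1]$ and the others lie in $[0,\ell-1]$.

Thus the $r+1$ boxes are disjoint. By the two cases above, the output on $D+x_\tau$ belongs to $S_\tau$ for every $\tau$ in their union. Hence
$$\sum_\tau\Pr\{\mathcal M(D+x_\tau)\in S_\tau\}\ge\frac{r+1}{2}\,(\ell/2)^r.\tag{8}$$
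Summing the DP inequality over the $(\ell m)^r$ values of $\tau$, and using (7) and (8), gives $(r+1)/2\le e^{\varepsilon'}+\delta(2m)^r$. ∎

**Proof of Theorem 3.** Let $P_+$ be the law of the transcript in the actual run on $D+x$. We compare it with the run defining $P_*$, after fixing the batch of $x$ and the drawn sizes.

Along any transcript, the two runs give the mechanisms identical inputs, except in the unique round whose part contains $x$. Whether round $i$ is that round is determined by $s_{<i}$. The history before it has the same law in both runs. Given that history, the outputs of that round are $(\varepsilon,\delta_0)$-close, and the later rounds apply the same randomized map to them.

So $P_+$ and the $s$-marginal of $P_*$ are $(\varepsilon,\delta_0)$-close. For any set $S$ of transcripts, (6) and (4) now give
$$P_+(S)\le e^\varepsilon P_*(S)+\delta_0\le e^{\varepsilon+\eta(\delta)}P_0(S)+e^\varepsilon\delta+\delta_0,$$
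$$P_0(S)\le e^\lambda P_*(S)\le e^{\varepsilon+\lambda}P_+(S)+e^\lambda\delta_0.\qquad∎$$

### Proofs of Section VI

**Proof of Theorem 4.** Use the two stages from the proof of Theorem 1. By (F2), the second-stage laws are $(\max_i\rho_i)$-close. By (F1), it remains to show that $P_0$ and $P_*$ are $O(K^2)$-close, where $K^2=25\lambda^2+2/T$.

Put $\Lambda=\ln L$ and $Y'=(Y-4\lambda T)_+$. By (5) with $w=2$, we have $\mathbb E_0\,2^{Y'}\le2$. By (4) and $\ln(1+y)\le\sqrt y$, we have $|\Lambda|\le5\lambda+\sqrt{Y'/T}$. Cauchy–Schwarz gives $\Lambda^2\le K^2(1+Y'/2)$, and therefore $\mathbb E_0\,4^{\Lambda^2/K^2}\le8$.

Thus $\Lambda$ has sub-Gaussian norm $O(K)$. By [19, Proposition 2.5.2 and Lemma 2.6.8], there is an absolute constant $C'$ such that
$$\ln\mathbb E_0L^\beta\le\beta\,\mathbb E_0\Lambda+C'\beta^2K^2\qquad\text{for all }\beta\in\mathbb R.$$
Since $\mathbb E_0L=1$, the case $\beta=1$ and Jensen's inequality give $-C'K^2\le\mathbb E_0\Lambda\le0$.

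For $\alpha\ge2$, the cases $\beta=\alpha$ and $\beta=1-\alpha$ bound the two Rényi divergences by $2C'K^2\alpha$. For $1<\alpha<2$, monotonicity in the order bounds them by $4C'K^2\alpha$. ∎

**Proof of Theorem 5.** Fix $D$ and a new record $x$. There are finitely many assignments of $D+x$. We may therefore perturb the costs so that they reproduce the tie-breaking order and are linearly independent over $\mathbb Q$. All optima below are then unique, up to permuting identical copies.

Model the problem as a flow. Each record supplies $b$ units, part $i<k$ demands $z_i$ units, and node $k$ balances the total. Arcs from records to parts $i<k$ have capacity one and the given costs. Arcs from records to $k$, and from $k$ to the other parts, have unlimited capacity and cost zero. A feasible flow is optimal if and only if its residual graph has no negative cycle [20, Theorem 9.1].

Let $d(l,j)\in\mathbb R\cup\{\infty\}$ be the shortest-path distance in the residual graph of the optimum for $(D,z)$. With $c(x,k)=0$, define on $[k]$
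$$l\succ j\iff c(x,l)+d(l,j)<c(x,j).$$
By the triangle inequality, this is a strict partial order.

*Extensions by $x$.* Assign $x$ to a set $B\subseteq[k-1]$ with $|B|\le b$, and add one seat to each part in $B$. The residual graph gains only the node $x$ and its arcs, so any negative simple cycle passes through $x$ exactly once. The extension is therefore optimal exactly when both of the following hold:

- Every $l$ with $l\succ j$ for some $j\in B$ belongs to $B$.
- If $|B|<b$, every $l\succ k$ belongs to $B$.

Call such sets *admissible*. One always exists: list $[k]$ in a decreasing order compatible with $\succ$, and take the elements before $k$, stopping after $b$ of them. Every admissible set is contained in
$$U=\{j<k:\ k\not\succ j\ \text{ and }\ |\{l:l\succ j\}|<b\}.$$
Their number is thus at most $\binom{|U|+b}{b}\le(e(1+|U|/b))^b$.

Removing $x$ and its seats from an optimum leaves an optimum. As in Lemma 2, the reduced sizes therefore have likelihood ratio
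$$L=\sum_{B\text{ admissible}}\frac{\pi(z+\mathbf 1_B)}{\pi(z)}$$
with respect to $\pi$. Put $Z=1+|U|/(eb)$. Since $e^{2+\lambda}\le10$, we get $e^{-\lambda b}\le L\le(10Z)^b$.

*The tail of $Z$.* For $R\subseteq[k-1]$, let $x_R$ be a record with the costs of $x$ that may join at most one part, chosen from $R$. Let $N_R$ be the number of maximal elements of $R\cup\{k\}$ under $\succ$.

Represent $n$ copies of $x_R$ by a single node of supply $n$, with uncapacitated arcs to $R\cup\{k\}$. By the cycle criterion, adding these copies and their seats preserves optimality exactly when they use only maximal elements of $R\cup\{k\}$. So the bijection (3) holds with this set as $J(z)$. The derivation of (5), with $T=1$ and $w=2$, gives $\mathbb E_\pi2^{N_R}\le2^{1+4\lambda}\le4$.

Now let $R$ contain each part independently with probability $1/b$. Each $j\in U$ is a maximal element of $R\cup\{k\}$ with probability at least $b^{-1}(1-1/b)^{b-1}\ge1/(eb)$. Hence $Z\le1+\mathbb E_RN_R$, and Jensen's inequality gives $\mathbb E_\pi2^Z\le8$.

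The function $y^b2^{-y}$ decreases for $y\ge2b$. Therefore
$$\mathbb E_\pi\big(L-(10v)^b\big)_+\le\mathbb E_\pi\big[(10Z)^b\,\mathbf 1\{Z>v\}\big]\le8(10v)^b2^{-v}.$$
Together with $L\ge e^{-\lambda b}$, this shows that the first-stage laws are $(b\ln(10v),\,8(10v)^b2^{-v})$-close. Given the reduced sizes, at most $b$ parts differ, each by the record $x$. By (F2), the second-stage laws are $(b\varepsilon,0)$-close, and (F1) completes the proof. ∎
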